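# EXACT PHANTOM RECOVERY FROM $N^{\varepsilon}$ EQUALLY SPACED RADIAL LINES BY ANISOTROPIC TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $N\times N$ phantom from its discrete Fourier coefficients on $L$ equally spaced radial lines. The phantom is obtained by point sampling a fixed linear combination of indicator functions of ellipses, or of algebraic ovals. Its edges may cross, provided that they are in general position. For every $\varepsilon>0$ and all sufficiently large $N$, we prove that anisotropic total variation (TV) minimization recovers the phantom exactly whenever $L\ge N^{\varepsilon}$. No randomness is involved, and noise is amplified by at most a power of $N$. Under the same assumptions, the difference of convex functions algorithm for $\ell_{1-2}$ on the gradient, started at zero and with exactly solved subproblems, reaches the phantom and stays there. In contrast, isotropic TV fails for the angles $\pi l/L$ whenever $L\le c\sqrt N$ and $L$ is not a multiple of 4. The proof exploits the aliasing of digitized edges, which it estimates by exponential sums.

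**Key words.** compressed sensing, total variation, $\ell_{1-2}$ minimization, radial sampling, exponential sums

**AMS subject classifications.** 94A08, 94A20, 90C25, 11L07

## 1. Introduction

One of the founding experiments of compressed sensing (CS) is the exact reconstruction of the Shepp–Logan phantom from Fourier data on 22 radial lines, due to Candès, Romberg and Tao [5]. Let $\bar u$ be the image, $\mathcal F$ the unitary discrete Fourier transform, $\Omega$ the set of sampled frequencies, and $D=(D_1,D_2)$ the discrete gradient. That experiment used the isotropic total variation:

$$\min_u\ \sum_p\sqrt{|D_1u(p)|^2+|D_2u(p)|^2}\quad\text{subject to}\quad \mathcal Fu=\mathcal F\bar u\ \text{ on }\Omega. \tag{1.1}$$

Yin, Lou, He and Xin [16, Section 5.3] returned to the experiment. They found 10 lines to be enough for the $\ell_1$ norm of the gradient, and 8 for the difference of its $\ell_1$ and $\ell_2$ norms. They minimized this difference by the difference of convex functions algorithm (DCA), whose first step is the anisotropic TV problem

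$$\min_u\ \|Du\|_1=\sum_p\big(|D_1u(p)|+|D_2u(p)|\big)\quad\text{subject to}\quad \mathcal Fu=\mathcal F\bar u\ \text{ on }\Omega. \tag{1.2}$$

These observations raise two questions. Does a very small number of lines remain sufficient as the resolution $N$ grows? Does the choice of gradient penalty affect more than a constant factor?

The standard theory does not cover this sampling pattern. The TV guarantees in [5, 12, 11, 13, 1] rely on individually drawn random frequencies or on restricted isometry assumptions. Random blocks of measurements are treated in [3]. For the Radon transform, Alberti *et al.* [2] prove recovery from a number of random angles proportional to the wavelet sparsity, up to logarithms. Radial sampling of point sources is analyzed in [8]. Uniqueness conditions and phase transitions for TV in tomography are studied in [6, 9].

In this paper we analyze the deterministic experiment itself. We fix a phantom made of algebraic ovals in general position (Definition 2.1) and sample it at the grid points. Our main result, Theorem 2.1, is that for every $\varepsilon>0$ and all large $N$, problem (1.2) recovers it exactly from any $L\ge N^\varepsilon$ equally spaced lines. The gradient has about $N$ nonzero entries, and $O(N^{1+\varepsilon})$ samples suffice. We know of no earlier exact recovery guarantee for curved edges with so few equally spaced lines. Theorem 3.1 gives the same conclusion for the DCA. Proposition 4.1 shows that (1.1) needs $L\gtrsim\sqrt N$ when the angles are $\pi l/L$ with $4\nmid L$.

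The main difficulty is that blurring a monotone edge does not increase the anisotropic TV, while blur along a smooth curve is almost invisible on a few radial lines. A digitized edge, however, is a staircase. Its spectrum contains aliased components which cross many radial lines, and blurring changes them. We build test functions that detect this change. They degenerate near finitely many points of the edges, so we steer their streak artifacts away from those points and treat the points separately.

Several ingredients are classical. The test functions act as approximate dual certificates [5, 4]. The use of a high-pass kernel is related to Logan's phenomenon [7]. The exponential sums are handled by the methods of van der Corput [14] and Vaaler [15]. Katsevich [10] uses arithmetic information of a related kind to analyze linear reconstruction from discrete Radon data.

Section 2 proves exact and stable recovery for (1.2). Section 3 treats the DCA, Section 4 gives the comparison with (1.1), and Section 5 concludes. The exponential sum estimates are in the appendix.

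**Notations.** Images are real functions on $\mathbb Z_N^2$, identified with periodic functions on $\mathbb Z^2$. We regard $D_iu(p)=u(p+e_i)-u(p)$ as the value of $Du$ on the *bond* joining $p$ to $p+e_i$. This bond is said to lie in a planar set if $p$ does. We write $\|g\|_U$ for the sum of $|g|$ over $U$, $\langle f,g\rangle=\sum fg$, $t_\pm=\max(\pm t,0)$, and $e(t)=\exp(2\pi it)$. Let $\omega_\theta=(\cos\theta,\sin\theta)$ and $\omega_\theta^\perp=(-\sin\theta,\cos\theta)$. We fix a smooth even function $\vartheta$ with $1_{[-1,1]}\le\vartheta\le1_{[-2,2]}$.

Throughout, $\varepsilon\in(0,1)$ is fixed and $N$ is large. Implied constants may depend on the phantom and on fixed exponents, but not on $N$, the sampling set, or the competing image. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. A *bump of radius* $\rho\in[1,N]$ is a smooth function $\varphi$ supported in a ball of radius $\rho$ with $|\partial^a\varphi|\lesssim_a\rho^{-|a|}$ for all $a$. Point masses are restrictions to the lattice of bumps of radius 1.

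## 2. Theory of Anisotropic TV Minimization

### 2.1. Preliminaries

**Definition 2.1.** An *algebraic oval* is a compact convex set $E\subset(0,1)^2$ whose boundary is smooth and has positive curvature, and which agrees near $\partial E$ with $\{P\le0\}$ for a polynomial $P$ with $\nabla P\ne0$ on $\partial E$. A *phantom* is an image
$$\bar u(p)=\sum_j c_j1_{E_j}(p/N),\qquad p\in\{0,\dots,N-1\}^2,$$
where the finitely many algebraic ovals $E_j$ and the numbers $c_j\neq0$ do not depend on $N$. It is in *general position* if no point lies on three boundaries and, wherever two boundaries meet, their tangents are distinct and neither is parallel to $(1,0)$, $(0,1)$ or $(1,\pm1)$.

**Definition 2.2.** Let $\theta_l=\theta_0+\pi l/L$, with $\theta_0$ arbitrary. A *radial mask with $L$ lines* is a set $\Omega\subset\mathbb Z^2\cap[-N/2,N/2]^2$ which lies within distance 1 of $\bigcup_l\mathbb R\omega_{\theta_l}$ and contains every lattice point of the open square within distance $1/3$ of that union. An image $h$ is *invisible* if $\mathcal Fh=0$ on $\Omega$.

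The usual mask, obtained by rounding each line to the nearest lattice points, is of this form. In Sections 2 and 3 the phantom is in general position and $L\ge N^\varepsilon$. Then $\Omega$ contains every frequency with $|k|\le N^\varepsilon/6$. In particular, an invisible $h$ has mean zero, so $\|h\|_\infty\le\|Dh\|_1$. Its differences $D_ih$ are also invisible.

From now on $E_j$ denotes the oval dilated by $N$. Let $\Gamma_j$ be its boundary, $\nu$ the outer unit normal, and $\Gamma=\bigcup_j\Gamma_j$. Points lying on two curves are called *crossings*. Define the finite subsets of $\Gamma$
$$X_i=\{\text{crossings}\}\cup\{\nu_i=0\},\qquad Y_i=\{|\nu_1|=|\nu_2|\}\cup\{|\nu_i|=1\},$$
and put $d_i(p)=\operatorname{dist}(p,X_i)$. General position gives $\operatorname{dist}(X_i,Y_i)\gtrsim N$.

Let $S$ be the set of bonds having exactly one endpoint in some $E_j$, and let $\sigma=\operatorname{sgn}D\bar u$. On a bond of direction $i$ crossing $\Gamma_j$, outside a bounded neighborhood of $X_i$, we have $\sigma=-\operatorname{sgn}(c_j\nu_i)$. For every image $h$, with $g=Dh$,

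$$\|D(\bar u+h)\|_1-\|D\bar u\|_1\ge\langle\sigma,g\rangle+\|g\|_{S^c}. \tag{2.1}$$

**Lemma 2.1.** *Let $X$ be $X_1$, $X_2$ or $X_1\cup X_2\cup Y_1\cup Y_2$, and put $d(p)=\operatorname{dist}(p,X)$. Label each arc of $\Gamma\setminus X$ by $0$, $1$ or $-1$. There are constants $c_0,C_0>0$ and a function $\zeta$ with $|\zeta|\le1$ such that:*

*(a) $\zeta$ is a sum of $O(\log N)$ bumps, each having radius $\gtrsim$ its distance from $X$.*

*(b) If $d(p)\ge C_0$, then $B(p,c_0d(p))$ meets at most one arc, and $\zeta$ does not change sign on this ball.*

*(c) If $d(p)\ge C_0$ and $p$ is within distance 1 of an arc, then $\zeta(p)$ is the label of that arc.*

*Proof.* By smoothness and transversality, points $a,a'$ on different arcs satisfy $|a-a'|\gtrsim d(a)$. Hence $B(p,2c_0d(p))$ meets at most one arc if $c_0$ is small.

Take a Whitney partition consisting of $O(\log N)$ bumps $\varphi_k\ge0$, supported in balls $B_k=B(p_k,c_0d(p_k)/100)$ of radius at least 1. Their sum is at most 1, and equals 1 where $d\ge C_0$. Let $s_k$ be the label of the arc meeting $2B_k$, or 0 if there is none. Then $\zeta=\sum s_k\varphi_k$ satisfies (a) and (c). If $B_k$ meets $B(p,c_0d(p))$, then $2B_k\subset B(p,2c_0d(p))$, which gives (b). □

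The next lemma is a one-sided form of the trace inequality for functions of bounded variation. Let $d_*(a)$ be the minimum of $N$ and the distance from $a$ to the crossings.

**Lemma 2.2.** *Let $a\in\Gamma$ satisfy $|\nu_2(a)|\le|\nu_1(a)|$. Let $\rho=c\,d_*(a)$ with $c$ a sufficiently small constant, and suppose $\rho$ exceeds a large constant. Let $s$ be the sign of $D_1\bar u$ on the edge near $a$. The ball $U=B(a,20\rho)$ contains two squares $U_\pm$ of side $4\rho$, at distance at least $\rho$ from $\Gamma$, and supports a bump $\varphi$ of radius $20\rho$, such that for every $g=Dh$*

$$\sum_{S\cap B(a,\rho)}(\sigma g)_+\lesssim\sum_{U\setminus S}(sg_1)_-+\|g\|_{U_+\cup U_-}+|\langle\varphi,g_1\rangle|. \tag{2.2}$$

*The same holds with the coordinates exchanged.*

*Proof.* In $U$, the set $\Gamma$ is a graph $x=\gamma(y)$ with $|\gamma'|\le2$. Center $U_\pm$ at $a\pm te_1$, where $t=\lceil10\rho\rceil$. Let $\chi$ be a multiple of $\vartheta(2|\cdot-a|/\rho)$ with lattice sum 1, and put $h_\pm=\sum_p\chi(p)h(p\pm te_1)$. Then
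$$\rho(h_+-h_-)=\langle\varphi,g_1\rangle,\qquad\varphi=\rho\sum_{k=-t}^{t-1}\chi(\cdot-ke_1).$$
The discrete Poincaré inequality gives $\|h-h_\pm\|_{U_\pm}\lesssim\rho\|g\|_{U_\pm}$.

A bond of $S\cap B(a,\rho)$ has one endpoint $p_+$ on the right side of the edge and one endpoint $p_-$ on the left, and on this bond $\sigma g=s(h(p_+)-h(p_-))$. The horizontal paths from $p_\pm$ to $U_\pm$ avoid $S$. Hence $\pm s(h(p_\pm)-h_\pm)$ is at most the mean of $|h-h_\pm|$ over the corresponding row of $U_\pm$, plus the sum of $(sg_1)_-$ over that row of $U\setminus S$. Each row is used $O(1)$ times, and summation gives (2.2). □

Apart from $O(1)$ bonds near the crossings, $S$ is covered by $O(\log N)$ of the balls $B(a,\rho)$.

For an interval $I$ of length at most $\pi$, define the quadrature error
$$\Delta_IF=\frac\pi L\sum_{l\in\mathbb Z:\ \theta_l\in I}F(\theta_l)-\int_IF(\theta)\,d\theta.$$
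It always satisfies

$$|\Delta_IF|\lesssim L^{-1}(\sup|F|+\operatorname{Var}F). \tag{2.3}$$

The following lemma treats functions that may oscillate far too fast for (2.3). It takes the place of a concentration inequality.

**Lemma 2.3.** *There is $\delta\in(0,\varepsilon/4]$, depending on $\varepsilon$ and the phantom, with the following property. Let $1\le H\le N^{\varepsilon/2}\le\rho\le N$. Let $\Gamma'\subset\Gamma_j$ be an arc of length $\lesssim\rho$ on which $|\nu_2|\le|\nu_1|$, and let $x_0\in\mathbb R^2$ be at distance at least $\rho$ from it. Suppose that for $\theta\in I$ the line $x_0+\mathbb R\omega_\theta^\perp$ meets $\Gamma'$ exactly once, transversally, at $z(\theta)$. Let $W(\theta,v)$ be smooth, vanish for $|v|\ge H$, and satisfy*
$$\sup|\partial_v^aW|+\int_I\sup_v|\partial_\theta\partial_v^aW|\,d\theta\le H\qquad(|a|\le4).$$
*Then, with an absolute constant $C$,*
$$\Big|\Delta_I\sum_{q\in E_j\cap\mathbb Z^2}W(\theta,q-z(\theta))\Big|\lesssim H^CN^{-2\delta}.$$

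The proof is given in the appendix.

### 2.2. Test functions for invisible images

For $0<\alpha\le\alpha_0$, set

$$\lambda=N^{-\alpha},\qquad K=\lambda^{-100},\qquad r'=N/K^{16},\qquad r\asymp\lambda N. \tag{2.4}$$

Here $\alpha_0$ is chosen so that $K^{C_1}\le N^\delta$ for a sufficiently large absolute constant $C_1$.

Fix $\kappa_0\in C_c^\infty(1,2)$ with $\kappa_0\ge0$ and $\int\kappa_0=1/2$. Put
$$\hat\kappa(\xi)=\lambda^{-2}\kappa_0\big(\lambda^{-2}(\tfrac12-|\xi|)\big),\qquad\kappa(k)=\int\hat\kappa(\xi)e(k\xi)\,d\xi\quad(k\in\mathbb Z).$$
Then $|\kappa|\le\kappa(0)=1$ and

$$|\kappa(k)|\lesssim_A(1+\lambda^2|k|)^{-A},\qquad1-\kappa(k)\gtrsim\lambda^4\quad(k\ne0). \tag{2.5}$$

The last bound holds because $1-\cos2\pi k\xi$ has mean $\gtrsim\lambda^4$ on every interval of length $\asymp\lambda^2$.

**Definition 2.3.** Let $\varphi$ be a bump of radius $\rho\le r$ supported in $B(p,\rho)$, and suppose $|\nu_1|-|\nu_2|\gtrsim\lambda$ on $\Gamma_j\cap B(p,10\rho)$. The *comb with weight* $\varphi$ is $\kappa*(\varphi D_21_{E_j})$, where the convolution acts in the second coordinate. We also allow the coordinates to be exchanged.

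For a finite set $Y$, write $\|v\|_{Y,t}$ for the sum of $|v(p)|$ over the pixels with $\operatorname{dist}(p,Y)\ge t$.

**Proposition 2.1.** *Let $Y$ be $Y_1$, $Y_2$ or the empty set. Let $\varphi$ be a bump supported at distance at least $2r/3$ from $Y$, and let $f$ be $\varphi$ itself or a comb with weight $\varphi$. For every invisible $v$ and every $A$,*

$$|\langle f,v\rangle|\lesssim\lambda^{98}\|v\|_{Y,r/2}+N^{-\delta}\|v\|_{Y,r'}+N^{-A}\|v\|_1. \tag{2.6}$$

*If $f$ is any bump of radius at least $N^{1-\varepsilon/2}$, wherever located, then $|\langle f,v\rangle|\lesssim N^{-A}\|v\|_1$.*

*Proof.* The last assertion holds because the spectrum of such a bump is negligible outside $|k|\le N^\varepsilon/6$.

In the remaining cases write $f=k_0*\mu$, and call $\mu$ the source. For a bump of radius $R<N^{1-\varepsilon/2}$, the source is a unit mass at a pixel nearest its center, and
$$|\partial^a\hat k_0(\xi)|\lesssim R^{2+|a|}(1+R|\xi|)^{-A}\qquad\text{on }[-\tfrac12,\tfrac12]^2.$$
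For a comb, $\mu=\varphi D_21_{E_j}$ and $\hat k_0(\xi)=\hat\kappa(\xi_2)$, and we put $R=1$. Let $T_m$ denote multiplication of the Fourier coefficient at $k$ by $m(k/N)$.

*Step 1: trimming the spectrum.* On the square $[-\frac12,\frac12]^2$ put
$$m(\xi)=\hat k_0(\xi)\,\big(1-\vartheta(KR|\xi|)\big)\,\vartheta(R|\xi|/K)\prod_{i=1}^2\big(1-\vartheta(K(\tfrac12-|\xi_i|))\big),$$
and extend $m$ by zero. It is smooth, supported in the open square and in $(KR)^{-1}\le|\xi|\le2K/R$, and satisfies $|\partial^am|\lesssim\lambda^{-2}R^2(KR)^{|a|}$.

The error $f-T_m\mu$ is negligible beyond distance $K^2R$ from the source, and

$$\|f-T_m\mu\|_\infty\lesssim\lambda^{-2}/K=\lambda^{98}. \tag{2.7}$$

For a bump, this follows from $\int|\hat k_0-m|\lesssim1/K$. For a comb, only the cutoff at $|\xi_1|=\frac12$ is active, so the error kernel at $(x,y)$ is $O(|\kappa(y)|/K)$. Each row contains $O(1)$ source points and $\sum|\kappa|\lesssim\lambda^{-2}$, which gives (2.7).

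*Step 2: removing the streaks that point toward $Y$.* By a partition of unity of bounded overlap, split the source into $O(K^{32})$ pieces of the same form and of radius at most $r'$. Consider one piece, still denoted by $\mu$, with center $q_0$.

For $y\in Y$ and $n\in\mathbb Z^2$ with $|n|\le K^2$, let $\theta_{y,n}\in\mathbb R/\pi\mathbb Z$ be the angle for which $\omega_\theta\perp y+Nn-q_0$. Put
$$\chi(\theta)=\prod_{y,n}\big(1-\vartheta(K^{12}\operatorname{dist}(\theta,\theta_{y,n}))\big),\qquad m_1=\chi(\arg\xi)\,m,\qquad m_0=m-m_1.$$
There are $O(K^4)$ factors, so $|\chi^{(j)}|\lesssim K^{16j}$. Thus $T_{m_0}\mu$ and $T_{m_1}\mu$ are negligible beyond distance $K^{18}R\le r'$ from the piece.

Fix an even $w\in C_c^\infty(-\frac13,\frac13)$ of integral 1. Let $Q_\theta$ multiply the Fourier coefficient at $k$ by $\pi|k\cdot\omega_\theta|\,w(k\cdot\omega_\theta^\perp)$. A change of variable shows that

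$$\frac1\pi\int_0^\pi Q_\theta\,d\theta\quad\text{is the identity on nonzero frequencies.} \tag{2.8}$$

For $b=0,1$, Poisson summation gives

$$Q_\theta T_{m_b}\mu(p)=\sum_{n\in\mathbb Z^2}\sum_q\mu(q)\,\mathcal K_b\Big(\theta,\ x\cdot\omega_\theta,\ \frac{x\cdot\omega_\theta^\perp}N\Big),\qquad x=p+Nn-q, \tag{2.9}$$

where
$$\mathcal K_b(\theta,t,s)=\pi\iint|\eta|\,w(\tau)\,m_b\big(\eta\omega_\theta+\tau\omega_\theta^\perp/N\big)\,e(\eta t+\tau s)\,d\eta\,d\tau.$$
On the support of the integrand, $N|\eta|\gtrsim N/(KR)\ge K^{17}$. There the argument of $\chi$ is $\theta+\arctan(\tau/(N\eta))$, so repeated application of $\partial_\tau$ and $\eta\partial_\eta$ leaves this factor bounded. Integration by parts yields

$$|\partial_t^j\partial_s^k\mathcal K_b|\lesssim K^3(K/R)^j\Big(1+\frac{|t|}{KR}\Big)^{-A}(1+|s|)^{-A}. \tag{2.10}$$

The same bound holds for $\partial_\theta\mathcal K_b$ with an additional factor $K^{16}$. In particular, the terms of (2.9) decay rapidly in $|n|$.

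For a comb, $\mathcal K_b$ vanishes unless $\theta$ belongs to
$$\Theta=\{\theta:|\cos\theta|\le(1+6\lambda^2)|\sin\theta|\}.$$
By Definition 2.3,

$$\text{for }\theta\in\Theta,\quad x\mapsto x\cdot\omega_\theta\ \text{ has derivative of modulus}\gtrsim\lambda\text{ along the arc.} \tag{2.11}$$

Hence a strip of unit width orthogonal to $\omega_\theta$ contains $O(1/\lambda)$ source points. For both kinds of source, (2.9) and (2.10) now give $\|Q_\theta T_{m_0}\mu\|_\infty\lesssim K^5$. This function vanishes outside a set of angles of measure $O(K^{-8})$. By (2.8),

$$\|T_{m_0}\mu\|_\infty\lesssim K^{-3}. \tag{2.12}$$

By localization and bounded overlap, (2.12) also holds for the sum over all pieces.

*Step 3: the sampled function is small near $Y$.* Put
$$\tilde f=\frac1L\sum_{l=0}^{L-1}Q_{\theta_l}T_{m_1}\mu.$$
Its spectrum lies in $\Omega$, so $\langle\tilde f,v\rangle=0$.

Let $|p-y|\le r'$ with $y\in Y$. The terms of (2.9) with $|n|>K^2$ are negligible. For the other terms, $\mathcal K_1\ne0$ forces $\operatorname{dist}(\theta,\theta_{y,n})\ge K^{-12}/2$. Therefore
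$$|x\cdot\omega_\theta|\ge cK^{-12}r-O(r')\ge K^2R,$$
and these terms are negligible by (2.10). Thus $\tilde f-T_{m_1}\mu$ is negligible within distance $r'$ of $Y$.

*Step 4: the quadrature error.* We claim that

$$\|\tilde f-T_{m_1}\mu\|_\infty\lesssim K^CN^{-2\delta} \tag{2.13}$$

with an absolute constant $C$. By (2.8), we must bound the quadrature error of (2.9) in $\theta$. Only $|n|\le K$ matters. Fix such an $n$ and put $x_0=p+Nn$.

For a single $q$, the function $\theta\mapsto x\cdot\omega_\theta$ has $O(1)$ intervals of monotonicity. By (2.10), the corresponding term has supremum and variation $O(K^{19})$. Its quadrature error is $O(K^{19}/L)$ by (2.3). This proves (2.13) for bumps.

For a comb, use a Whitney partition about $x_0$ to split the weight into $O(\log N)$ bumps $\varphi'$. Each is supported in a ball $B'$ of radius $\rho'$ no larger than that of the weight. Either $\rho'\lesssim N^{\varepsilon/2}$, or $\rho'\ge N^{\varepsilon/2}$ and $x_0\notin10B'$. In the first case there are $O(N^{\varepsilon/2})$ source points, and the bound for single terms suffices.

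In the second case let $\Gamma'=\Gamma_j\cap2B'$. If $\theta\in\Theta$ and the line $x_0+\mathbb R\omega_\theta^\perp$ misses $\Gamma'$, then (2.11) gives $|x\cdot\omega_\theta|\gtrsim\lambda\rho'$ at all source points, so the sum is negligible. The other angles of $\Theta$ form $O(1)$ intervals, on which the line meets $\Gamma'$ once and transversally, at $z=z(\theta)$. Again by (2.11), points with $|q-z|\ge K^3$ contribute negligibly. The sum therefore reduces to
$$\sum_qD_21_{E_j}(q)W_0(\theta,q-z)=\sum_{q\in E_j}\big[W_0(\theta,q-e_2-z)-W_0(\theta,q-z)\big],$$
where
$$W_0(\theta,v)=\varphi'(z+v)\,\vartheta(|v|/K^3)\,\mathcal K_1\Big(\theta,\,-v\cdot\omega_\theta,\,\frac{(x_0-z-v)\cdot\omega_\theta^\perp}N\Big).$$
The point $z(\theta)$ moves monotonically along $\Gamma'$, so $\int|z'|\,d\theta\lesssim\rho'$. Together with (2.10), this shows that Lemma 2.3 applies with $H$ an absolute power of $K$. This proves (2.13).

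Finally, $f$ is the sum of the errors in (2.7), (2.12) and (2.13) and of functions orthogonal to $v$. The first two errors give the first term of (2.6). By Step 3 and the choice of $\alpha_0$, the third error, summed over the pieces, gives the second term. □

### 2.3. Exact and stable recovery

Apply Lemma 2.1 with $X=X_i$ and the labels $-\operatorname{sgn}(c_j\nu_i)$. After correcting $O(1)$ values near $X_i$ by point masses, we obtain a field $\zeta=(\zeta_1,\zeta_2)$ with $|\zeta_i|\le1$ and $\zeta=\sigma$ on $S$. For $g=Dh$ define
$$\mathcal D=\sum_{S^c}(|g|-\zeta g),\qquad M(t)=\|g_1\|_{Y_1,t}+\|g_2\|_{Y_2,t}.$$
Every term of $\mathcal D$ is nonnegative. If $s=\pm1$ and $s\zeta_i\ge0$ on a set $U$, then

$$\sum_{U\setminus S}(sg_i)_-\le\mathcal D. \tag{2.14}$$

We first show that a competitor to $\bar u$ can differ from it appreciably only near $Y_1\cup Y_2$.

**Proposition 2.2.** *For every $A>0$ there is $\alpha\in(0,\alpha_0]$ with the following property. If $h$ is invisible, $\|Dh\|_1=1$, and*

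$$\|D(\bar u+h)\|_1\le\|D\bar u\|_1+N^{-A}, \tag{2.15}$$

*then $M(N^{1-\alpha})+\mathcal D\lesssim N^{1-A}$.*

*Proof.* Take any $\alpha\le\alpha_0$, use the parameters (2.4), and put
$$\mathcal E=\lambda^{98}M(r/2)+N^{-\delta}M(r')+N^{-A},\qquad\mathcal E'=\lambda^{-40}\mathcal E+\lambda^{18}M(r/2).$$

*Step 1: one-sided bounds.* Consider a bump whose radius is $\gtrsim$ its distance from $X_i$. Either its radius is at least $N^{1-\varepsilon/2}$, or it lies at distance $\gtrsim N$ from $Y_i$. In both cases Proposition 2.1 bounds its pairing with $g_i$ by $O(\mathcal E)$. By (2.1) and (2.15), $\mathcal D+\langle\zeta,g\rangle\le N^{-A}$. Hence

$$\mathcal D\lesssim\mathcal E\log N. \tag{2.16}$$

Let $B$ be a ball with $s\zeta_i\ge0$ on $2B$, and let $\varphi$ be a bump with $1_B\le\varphi\le1_{2B}$. The identity $|t|=st+2(st)_-$ and (2.14) give

$$\|g_i\|_B\le|\langle\varphi,g_i\rangle|+2\mathcal D+2\sum_{2B\cap S}(sg_i)_-. \tag{2.17}$$

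The squares $U_\pm$ of Lemma 2.2 are covered by $O(1)$ such balls, of radius $\asymp d_*(a)$ and with $2B\cap S=\emptyset$. Thus $\|g\|_{U_\pm}\lesssim\mathcal E\log N$. The first term on the right of (2.2) is at most $\mathcal D$, and the last is $O(\mathcal E)$. Summing over $O(\log N)$ balls, and using point masses near the crossings, we obtain

$$\sum_S(\sigma g)_+\lesssim\mathcal E\log^2N. \tag{2.18}$$

*Step 2: local two-sided bounds.* Testing with point masses shows that the sum of $|g_i|$ over $\{d_i\le2\lambda^{-20}\}$ is $O(\mathcal E')$.

Now let $d_i(p)\ge\lambda^{-20}$ and $\operatorname{dist}(p,Y_i)\ge0.9r$. Put $\rho=c_1\min(d_i(p),r)$, with $c_1$ much smaller than $c_0$. Let $B=B(p,\rho)$, and take $s$ and $\varphi$ as in (2.17). Proposition 2.1 gives $|\langle\varphi,g_i\rangle|\lesssim\mathcal E$.

If $2B$ contains no bond of $S$ of direction $i$, then (2.17) gives $\|g_i\|_B\lesssim\mathcal E'$. Otherwise $100B$ meets a single arc, on which $\big||\nu_1|-|\nu_2|\big|\gtrsim\lambda$ by positive curvature. By symmetry, assume $|\nu_1|>|\nu_2|$ there.

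*Case $i=2$.* All vertical bonds of $S\cap2B$ have sign $s$. By convexity, each column $x$ contains at most one of them, say at height $y_0(x)$. Let $\Phi=\varphi-\kappa*(\varphi1_S)$, where $1_S$ refers to vertical bonds. Up to sign, the second term is a comb, so $|\langle\Phi,g_2\rangle|\lesssim\mathcal E$.

Define $\Phi_0(x,y)=\varphi(x,y)\big(1-\kappa(y-y_0(x))\big)$ in the columns containing such a bond, and $\Phi_0=\varphi$ in the others. By (2.5), $|\Phi-\Phi_0|\lesssim\lambda^{-2}/\rho\lesssim\lambda^{18}$, and this difference is negligible outside $3B$. Thus $|\langle\Phi_0,g_2\rangle|\lesssim\mathcal E'$.

We have $0\le\Phi_0\le2$. Moreover, $\Phi_0=0$ on $S$, and $\Phi_0\gtrsim\lambda^4\varphi$ off $S$. By (2.14),
$$\lambda^4\sum_{S^c}\varphi|g_2|\lesssim\sum\Phi_0|g_2|\le|\langle\Phi_0,g_2\rangle|+4\mathcal D\lesssim\mathcal E'.$$
On $S$ we use (2.18) and the identity
$$\sum_S\varphi|g_2|=2\sum_S\varphi\,(sg_2)_+-s\langle\varphi,g_2\rangle+s\sum_{S^c}\varphi g_2.$$
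It follows that

$$\|g_2\|_B\lesssim\lambda^{-4}\mathcal E'. \tag{2.19}$$

*Case $i=1$.* Here we assume $\operatorname{dist}(p,Y_1)\ge r$, which is all that is needed to bound $M(r)$. On the arc we have $|\nu_2|\gtrsim\lambda$. Hence, for a suitable integer $n\asymp1/\lambda$, translation by $ne_2$ takes every horizontal bond of $S\cap2B$ into $3B\setminus S$. Each column contains $O(n)$ of these bonds, and
$$g_1(q)-g_1(q+ne_2)=\sum_{k=0}^{n-1}\big(g_2(q+ke_2)-g_2(q+e_1+ke_2)\big).$$
Consequently,
$$\sum_{2B\cap S}(sg_1)_-\lesssim\mathcal D+\lambda^{-1}\|g_2\|_{3B}.$$
Since $X_2\subset X_1\cup Y_1$, we have $d_2\ge\frac12\min(d_1(p),r)$ on $3B$. This ball is also at distance at least $0.9r$ from $Y_2$, because the arc is far from the points where $|\nu_2|=1$. It is therefore covered by $O(1)$ of the sets on which $g_2$ has already been estimated. Now (2.17) and (2.19) give $\|g_1\|_B\lesssim\lambda^{-5}\mathcal E'$.

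*Step 3: iteration.* The sets occurring in $M(r)$ are covered by $O(\lambda^{-2})$ of the sets of Step 2. Hence $M(r)\lesssim\lambda^{-7}\mathcal E'$. For large $N$ this gives
$$M(r)\le\lambda M(r/2)+N^{-\delta/2}M(r')+N^{1/2-A}.$$
Apply this with $r=2^{-k}\lambda N$ for $0\le k\le\lceil\delta/\alpha\rceil$. Since $M$ is nonincreasing and $r'=N^{1-1600\alpha}$, we get

$$M(N^{1-\alpha})\le3N^{-\delta/2}M(N^{1-1600\alpha})+2N^{1/2-A}. \tag{2.20}$$

The exponent $\delta$ does not depend on $\alpha$. Let $k\ge2A/\delta$ be an integer and fix $\alpha\le1600^{-k}\alpha_0$. Applying (2.20) $k$ times and using $M\le1$ gives $M(N^{1-\alpha})\lesssim N^{1/2-A}$.

Finally take $\alpha=1600^{-k-1}\alpha_0$. The same bound then holds for $M(r')$, and hence for $\mathcal E$. By (2.16), $\mathcal D\lesssim N^{1-A}$. □

We can now prove the main result.

**Theorem 2.1.** *Fix a phantom in general position and $\varepsilon\in(0,1)$. There are $N_0$ and $A$ such that, for every $N\ge N_0$ and every radial mask with $L\ge N^\varepsilon$ lines,*

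$$\|D(\bar u+h)\|_1-\|D\bar u\|_1\ge N^{-A}\|Dh\|_1\qquad\text{for all invisible }h. \tag{2.21}$$

*In particular, $\bar u$ is the unique solution of (1.2).*

*Proof.* The exponent $A$ will be chosen at the end. Suppose (2.21) fails for some $h$. By (2.1),
$$\langle\sigma,Dh\rangle+\|Dh\|_{S^c}<N^{-A}\|Dh\|_1.$$
This inequality is homogeneous, so we normalize $\|Dh\|_1=1$. It is the only consequence of (2.15) used in the proof of Proposition 2.2. Thus, with $r=N^{1-\alpha}$ and $\tau=N^{1-A}$, we have $M(r)+\mathcal D\lesssim\tau$.

Let $Y=Y_1\cup Y_2$. Any two pixels outside the discs $B(y,2r)$, $y\in Y$, are joined by a simple path avoiding the discs $B(y,r)$. Hence $h$ is constant up to $O(\tau)$ on these pixels. Pair $h$ with a nonnegative bump of radius $\asymp N$ and height 1 supported there. The last assertion of Proposition 2.1 shows that the constant is $O(\tau)$.

Fix $y\in Y\cap\Gamma_j$. Choose $i$ with $|\nu_i(y)|\ge1/\sqrt2$, so that $d_i(y)\gtrsim N$. Put $\epsilon(p)=\operatorname{sgn}c_j$ outside $E_j$ and $\epsilon(p)=-\operatorname{sgn}c_j$ inside. From a pixel $p\in B(y,2r)$, move parallel to $e_i$ and away from the edge until leaving the disc. This path avoids $S$. Applying (2.14) with $s=-\operatorname{sgn}(c_j\nu_i(y))$ gives

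$$\epsilon(p)h(p)\ge-O(\tau),\qquad p\in B(y,2r). \tag{2.22}$$

Let $d$ bound the degrees of the polynomials defining the ovals. Consider the linear inequalities
$$\epsilon(p)P(p)\ge1,\qquad p\in B(y,2r)\cap\mathbb Z^2,$$
for the coefficients of a polynomial $P$ of degree at most $d$. They are feasible: subtract a small positive constant from the polynomial defining $E_j$, and multiply by a suitable number. The system has a bounded number of unknowns and integer coefficients of size at most $N^d$. By Cramer's rule, applied to a minimal face of the feasible polyhedron, it has a solution with coefficients at most $N^{O_d(1)}$.

Let $\varphi$ be a bump of radius $\asymp N$ which equals 1 on $B(y,2r)$ and vanishes on the other discs. Then $N^{-C_2}\varphi P$ is a bump, for some $C_2$ depending only on $d$. Hence $\langle\varphi P,h\rangle$ is negligible. The pixels outside the disc contribute $O(N^{C_2+2}\tau)$ to this sum. By (2.22),
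$$\sum_{B(y,2r)}|h|\le\sum_{B(y,2r)}|P||h|\le\sum_{B(y,2r)}Ph+O(N^{C_2+2}\tau)\lesssim N^{C_2+2}\tau.$$
It follows that $1=\|Dh\|_1\le4\|h\|_1\lesssim N^{C_2+3-A}$. With $A=C_2+4$, this is a contradiction for large $N$. Uniqueness follows because an invisible image with zero gradient is zero. □

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let the data $b$ satisfy $\|b-(\mathcal F\bar u)|_\Omega\|_2\le\tau$. Then every solution $u^{\mathrm{opt}}$ of*
$$\min_u\|Du\|_1\quad\text{subject to}\quad\|(\mathcal Fu)|_\Omega-b\|_2\le\tau$$
*satisfies $\|u^{\mathrm{opt}}-\bar u\|_2\le20N^{A+2}\tau$.*

*Proof.* Write $u^{\mathrm{opt}}-\bar u=h+h'$, where $h'$ is the projection onto the frequencies in $\Omega\cup(-\Omega)$. Then $h$ is invisible, $\|h'\|_2\le4\tau$, and $\|Dh'\|_1\le16N\tau$. Optimality and (2.21) give $\|Dh\|_1\le N^A\|Dh'\|_1$. The claim follows from $\|h\|_2\le N\|Dh\|_1$. □

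**Remark 2.1.** The Shepp–Logan phantom is a combination of ten ellipses, some of which cross. General position holds on an open dense set of parameters for such combinations. We have not certified it for the standard tabulated values.

## 3. Difference of Convex Functions Algorithm

The $\ell_{1-2}$ penalty on the gradient is the anisotropic TV minus the isotropic TV. Following [16], we linearize the second term. Starting at $u^0=0$, the DCA computes

$$u^{k+1}\in\arg\min_u\ \|Du\|_1-\langle t^k,Du\rangle\quad\text{subject to}\quad\mathcal Fu=\mathcal F\bar u\ \text{ on }\Omega. \tag{3.1}$$

Here $t^k(p)=Du^k(p)/|Du^k(p)|_2$, with $t^k(p)=0$ where $Du^k(p)=0$.

Exactness of the first step does not by itself imply that the second step preserves $\bar u$, since the linear term weights the bonds of $S$ unequally. The geometry of the staircase supplies the missing estimate.

**Theorem 3.1.** *Fix a phantom in general position and $\varepsilon\in(0,1)$. For all sufficiently large $N$ and every radial mask with $L\ge N^\varepsilon$ lines, each subproblem (3.1) has a unique solution, and $u^k=\bar u$ for all $k\ge1$.*

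*Proof.* Theorem 2.1 gives $u^1=\bar u$. Let $t=t^1$. By (2.1), it suffices to prove

$$\langle\sigma-t,g\rangle+\|g\|_{S^c}>0 \tag{3.2}$$

for $g=Dh$ with $h\ne0$ invisible.

Proposition 2.1 with $Y=\emptyset$ gives $|\langle\varphi,g_i\rangle|\lesssim N^{-c}\|g\|_1$ for all bumps, with some $c>0$. Apply Lemma 2.2 to $h$ and $-h$, sum over the covering of $S$, and use point masses near the crossings. After absorbing the small terms,

$$\|g\|_1\lesssim(\log N)\|g\|_{S^c}. \tag{3.3}$$

Thus any sum of $O(\log N)$ bumps has pairing $o(\|g\|_{S^c})$ with $g_i$. In particular, we may disregard the $O(1)$ pixels in a bounded neighborhood of $X=X_1\cup X_2\cup Y_1\cup Y_2$.

Call one of the remaining pixels $p$ a *corner* if both of its forward bonds lie in $S$. At other pixels $\sigma=t$. At a corner the two differences of $\bar u$ are equal. Hence $\nu_1\nu_2>0$ on the adjacent arc, and
$$\sigma-t=\beta\sigma,\qquad\beta=1-1/\sqrt2.$$
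Since $\bar u$ is locally monotone in each coordinate, the two opposite bonds of the unit square at $p$ lie outside $S$. They are different for different corners. Going around this square gives
$$g_1(p)-g_2(p)=g_1(p+e_2)-g_2(p+e_1).$$
We may therefore replace $g_1(p)+g_2(p)$ at each corner by either $2g_1(p)$ or $2g_2(p)$, with total error at most $\|g\|_{S^c}$.

On an arc with $\nu_1\nu_2>0$ and $|\nu_1|>|\nu_2|$, every vertical bond of $S$ starts at a corner. Indeed, a step by $e_1$ changes the signed distance to the curve in the same direction as a step by $e_2$, and by more. Use Lemma 2.1 to construct $\xi_2$, with labels equal to the sign of $D_2\bar u$ on these arcs and to zero on all others. Construct $\xi_1$ symmetrically. Then
$$|\langle\sigma-t,g\rangle|\le2\beta\Big|\sum_S\xi g\Big|+(\beta+o(1))\|g\|_{S^c}.$$
Since $|\xi_i|\le1$ and $\langle\xi,g\rangle=o(\|g\|_{S^c})$, the right side is at most $(3\beta+o(1))\|g\|_{S^c}$. Now $3\beta<0.88$, and $\|g\|_{S^c}>0$ by (3.3). This proves (3.2). □

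**Remark 3.1.** Theorem 3.1 concerns the iterates (3.1). It does not assert that $\bar u$ is a local or global minimizer of the non-convex penalty.

## 4. Comparison with Isotropic TV

An elementary perturbation shows that Theorem 2.1 does not hold for (1.1).

**Proposition 4.1.** *Fix a phantom in general position with at least one oval. There is $c>0$ such that, for all large $N$, the phantom does not solve (1.1) for any radial mask with $\theta_0=0$, $4\nmid L$ and $L\le c\sqrt N$.*

*Proof.* Near a point with tangent $(1,1)$, an edge has the form $x-y=\gamma(x)$, where $\gamma'$ vanishes at that point and $|\gamma''|\asymp1/N$. On an adjacent interval of length $\asymp\sqrt N$, the function $\gamma$ is strictly monotone and varies by less than 1. It therefore avoids the integers on a subinterval $I$ of length $\asymp\sqrt N$.

For $x\in I$ and near the edge, $\bar u$ equals a constant plus $a1_{\{t\ge1\}}$, where $t=x-y-t_0$ for an integer $t_0$. We may assume $a>0$. Put $G=1_{\{0\}}-1_{\{1\}}$ and $h_0(x,y)=1_I(x)G(t)$. In each interior column, this edge contributes
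$$2\tau+2\sqrt{(a-2\tau)^2+\tau^2}=2a-2\tau+O(\tau^2)$$
to the isotropic TV of $\bar u+\tau h_0$, for small $\tau>0$. The directional derivative along $h_0$ is thus $-2|I|+O(1)$.

Replace $1_I$ by its convolution with the Fejér kernel of degree $\lfloor C\sqrt N\rfloor$. Multiply the Fourier coefficients of $G$ by $1-\vartheta(k/(\eta N))$. Since $G$ is a first difference, this changes it by $O(\eta)$ in $\ell_1$. For a large constant $C$ and a small constant $\eta$, the resulting image $h$ satisfies $\|h-h_0\|_1\le|I|/4$. The isotropic TV is 4-Lipschitz in $\ell_1$, so its derivative along $h$ is negative.

Every frequency of $h$ lies within $C\sqrt N$ of one of the two diagonals and at distance at least $\eta N$ from the origin. If $4\nmid L$, each sampled line makes an angle of at least $\pi/(4L)$ with both diagonals. Hence $h$ is invisible when $L\le c\sqrt N$ with $c$ small. □

## 5. Concluding Remarks

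For a fixed, point-sampled phantom of algebraic ovals in general position, $N^\varepsilon$ equally spaced radial lines suffice at high resolution, both for anisotropic TV and for the DCA of $\ell_{1-2}$. For the angles $\pi l/L$ with $4\nmid L$ and $N^\varepsilon\le L\le c\sqrt N$, these two methods are exact on the very data for which isotropic TV fails.

The results are asymptotic. The threshold $N_0$ supplied by the proof is very large, so they do not account for the particular numbers 22, 10 and 8, nor do they separate $\ell_{1-2}$ from anisotropic TV. The combs rely on edges being one bond thick, and we make no claim for phantoms digitized by pixel averaging. We leave open whether a power of $\log N$ equally spaced lines is enough.

## Appendix: Proof of Lemma 2.3

We use two classical estimates.

**Van der Corput's tests** [14, Theorems 5.9, 5.11 and 5.13]. Let $j\ge2$, and let $\phi$ be real with $|\phi^{(j)}|\asymp b>0$ on an interval of length $n\ge1$. Summing over the integers of this interval,

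$$\Big|\sum e(\phi(l))\Big|\lesssim n\,b^{1/(2^j-2)}+n\,(n^2b)^{-1/(2^j-2)}. \tag{A.1}$$

**Vaaler's approximation** [15]. Let $\psi(x)=x-\lfloor x\rfloor-\frac12$. For every integer $J\ge1$ there is $\psi_J(x)=\sum_{0<|m|\le J}a_me(mx)$, with $|a_m|\lesssim1/|m|$, such that

$$|\psi(x)-\psi_J(x)|\le F_J(x):=\frac1{2J+2}\sum_{|m|\le J}\Big(1-\frac{|m|}{J+1}\Big)e(mx). \tag{A.2}$$

**Lemma A.1.** *Let $f$ be real analytic on $I$, with $|f|\le L^B$. Suppose that $P(f(\theta),e^{i\theta})=0$ for a nonzero complex polynomial $P$ of degree at most $d$. Then $|\Delta_Ie(f)|\le CL^{-c}$, where $C,c>0$ depend only on $B$ and $d$.*

*Proof.* We may assume that $B$ is a positive integer and $L$ is large. By implicit differentiation and elimination, each $f^{(j)}$ with $j\le2B+3$ satisfies a nontrivial equation
$$\sum_ka_{jk}(e^{i\theta})\,f^{(j)}(\theta)^k=0$$
of total degree at most $d'=d'(B,d)$.

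The functions $t^ae^{ibt}$ with $0\le a,b\le d'$ are linearly independent and analytic. For some integer $d_0\ge1$, their Taylor polynomials of order $d_0$ are therefore independent. Consequently, every polynomial $P_1$ of degree at most $d'$ whose largest coefficient has modulus 1 satisfies

$$\max_{0\le t\le\ell}|P_1(t,e^{it})|\gtrsim\ell^{d_0}\qquad\text{for small }\ell. \tag{A.3}$$

Put $\ell=L^{-1/(16d_0)}$ and cut $I$ into intervals of length $\ell$. Discard the incomplete interval, and the $O(1)$ intervals on which $e^{i\theta}$ comes within $\ell$ of a root of a nonzero $a_{jk}$. These contribute $O(\ell)$.

Let $I'$ be a remaining interval. On it, each nonzero $|a_{jk}(e^{i\theta})|$ is constant up to a bounded factor. Wherever $f^{(j)}\ne0$, the two largest terms of its equation are comparable. Thus $|f^{(j)}|$ is comparable to one of $O(1)$ positive constants. By continuity, $|f^{(j)}|\asymp T_j$ on $I'$ for a single $T_j\ge0$. The mean value theorem gives $T_{j+1}\lesssim T_j/\ell$, so $T_j\lesssim L^B\ell^{-j}$.

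We also have

$$T_{j+1}\gtrsim\ell^{d_0}T_j\qquad(j\ge1). \tag{A.4}$$

To see this, suppose $T_j>0$, let $\theta'$ be the left endpoint of $I'$, and put
$$G(t)=\frac{f^{(j-1)}(\theta'+t)-f^{(j-1)}(\theta')}{f^{(j)}(\theta')}.$$
On $[0,\ell]$ we have $|G|\lesssim1$ and $|G(t)-t|\lesssim T_{j+1}/T_j$. Also $P_1(G(t),e^{it})=0$ for some $P_1$ as in (A.3). Hence $|P_1(t,e^{it})|\lesssim T_{j+1}/T_j$, and (A.4) follows.

If $T_1\le L^{1/2}$, then (2.3) gives $|\Delta_{I'}e(f)|\lesssim\ell L^{-1/2}$.

Otherwise, integration by parts bounds the integral over $I'$ by $O(1/T_1)=O(L^{-1/2})$. For the sum, put $b_j=T_jL^{-j}$, and take the first $j\ge2$ with $b_j\le L^{-1/2}$. Then $j\le2B+2$, and (A.4) gives $b_j\gtrsim L^{-25/16}$. There are $n\asymp\ell L\ge L^{15/16}$ terms, so $n^2b_j\gtrsim L^{5/16}$. By (A.1), the sum is $O(nL^{-c})$. Summing over the intervals $I'$ finishes the proof. □

*Proof of Lemma 2.3.* Reflecting the first coordinate if necessary, write $E_j=\{x\le\gamma(y)\}$ within distance $O(H)$ of $\Gamma'$. Here
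$$|\gamma'|\le2,\qquad|\gamma''|\asymp1/N,\qquad|\gamma'''|\lesssim N^{-2}.$$
We have $z_1=\gamma(z_2)$. The function $z_2(\theta)$ is monotone with variation $O(\rho)$, and $|z_2'|\gtrsim|z-x_0|\ge\rho$.

For compactly supported $F\in C^1$, Euler's summation formula reads
$$\sum_{x\le\gamma}F(x)=\int_0^\infty F(\gamma-\tau)\,d\tau-\psi(\gamma)F(\gamma)+\int_0^\infty\psi(\gamma-\tau)F'(\gamma-\tau)\,d\tau.$$
Apply it in every row. Only $\tau=O(H)$ contributes. It therefore suffices to bound the quadrature errors of

$$\sum_{y\in\mathbb Z}V(\theta,y-z_2)\qquad\text{and}\qquad\sum_{y\in\mathbb Z}\psi(\gamma(y)-\tau)\,V(\theta,y-z_2). \tag{A.5}$$

Here $V(\theta,v)$ is $W$ or $\partial_{v_1}W$, evaluated at the point $(\gamma(z_2+v)-\gamma(z_2)-\tau,\,v)$. It vanishes for $|v|\ge H$. The function $V$ and its first two $v$-derivatives have supremum and $\theta$-variation $O(H^C)$.

Let $\Lambda=N^{2\delta}$, with $\delta$ to be chosen so that in particular $\Lambda^3\le N^{\varepsilon/2}$. Put $J=\lceil\Lambda N/\rho\rceil$. For $|m|\le J$, Poisson summation gives

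$$\sum_ye(m\gamma(y))V(\theta,y-z_2)=\sum_{k\in\mathbb Z}e(mz_1-kz_2)\,V_{mk}(\theta), \tag{A.6}$$

where
$$V_{mk}(\theta)=\int V(\theta,v)\,e\big(m(\gamma(z_2+v)-\gamma(z_2))-kv\big)\,dv.$$
Let $\gamma_0'$ be the slope at one fixed point of $\Gamma'$. The phase in this integral is $(m\gamma_0'-k)v$ plus a remainder. Since $|m|\rho/N\lesssim\Lambda$, the remainder and its first two $v$-derivatives have supremum and $\theta$-variation $O(H\Lambda)$. Integrating by parts twice, we get
$$\sup|V_{mk}|+\operatorname{Var}V_{mk}\lesssim(H\Lambda)^C(1+|k-m\gamma_0'|)^{-2}.$$

Write $z(\theta)=x_0+t(\theta)\omega_\theta^\perp$. Substitution into the polynomial defining $E_j$ gives a nontrivial polynomial relation of bounded degree between $t(\theta)$ and $e^{i\theta}$. Hence $mz_1-kz_2$ also satisfies such a relation. Its degree is bounded independently of $x_0$, $m$, $k$ and $N$.

For $|k|\le N^3$, Lemma A.1 applies to this phase with $B=5/\varepsilon$, on every subinterval of $I$. The terms with $|k|>N^3$ are bounded trivially. By partial summation, (A.6) has quadrature error $O((H\Lambda)^CN^{-c})$, where $c>0$ depends only on $\varepsilon$ and the degrees of the ovals.

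The case $m=0$ handles the first sum in (A.5). In the second, replace $\psi$ by $\psi_J$. The resulting quadrature error is $O((H\Lambda)^CN^{-c}\log N)$. By (A.2), the replacement changes the sum by at most $O(H^C)\,Z(\theta)$, where
$$Z(\theta)=\sum_yF_J(\gamma(y)-\tau)\,\vartheta\big((y-z_2)/H\big)\ge0.$$
It therefore changes the quadrature error by $O(H^C)\big(|\Delta_IZ|+2\int_IZ\big)$. The Fourier coefficients of $F_J$ have bounded sum, so $|\Delta_IZ|\lesssim(H\Lambda)^CN^{-c}$ as above.

For the integral, use $|z_2'|\gtrsim\rho$, and then (A.1) with $j=2$ on an interval of $O(\rho)$ values of $y$:
$$\int_IZ\lesssim\frac H\rho\sum_yF_J(\gamma(y)-\tau)\lesssim\frac H\rho\Big(\frac\rho J+\rho\sqrt{\frac JN}+\sqrt{\frac NJ}\Big)\lesssim\frac H\Lambda.$$
The last step uses $\Lambda^3\le\rho\le N$.

The total quadrature error is thus $O\big(H^C(\Lambda^CN^{-c}\log N+\Lambda^{-1})\big)$. For sufficiently small $\delta$, this is $O(H^CN^{-2\delta})$. □
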